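# An averaged shrinking projection method for variational inequality and fixed point problems, with optimal rates under width or entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We modify the shrinking projection method by replacing the projection of one initial point with a weighted average of projections. In a smooth $q$-uniformly convex Banach space, the new method converges strongly to a common solution of a monotone Lipschitz variational inequality and a fixed point problem for a relatively nonexpansive map. A common solution is assumed to lie in a given closed convex set $K$, which may be the whole feasible set. The residual of a point is its distance to the cut generated at that point; in Hilbert space it dominates the usual residuals up to constants. If $K$ is bounded and has Kolmogorov widths $O(m^{-s})$, the residual after $n$ evaluations is $O(n^{-s-1/q})$. In Hilbert space, if $K$ has metric entropy $O(\delta^{-\gamma})$ with $0<\gamma<2$, it is $O(n^{-1/2-1/\gamma})$. These orders are optimal among deterministic methods in three cases: $q=2$ and the Bernstein widths also have order $m^{-s}$; the entropy estimate is two-sided; or $K$ is a Sobolev ball in $L_p$, $1<p<\infty$. Only evaluations of the two maps are counted.

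*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25, 41A46, 65Y20.

*Key words and phrases.* Variational inequality, relatively nonexpansive map, shrinking projection, log-concave measure, widths, metric entropy.

## 1. Introduction

Throughout, $E$ is a smooth, uniformly convex real Banach space, $J:E\to E^*$ is its normalized duality map, and $C\subset E$ is nonempty, closed and convex. Alber's functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
satisfies
$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle. \tag{1.1}$$
For a nonempty closed convex set $S$, the points $P_Sx$ and $\Pi_Sx$ minimize $\|\cdot-x\|$ and $\phi(\cdot,x)$ over $S$, respectively.

A map $T:C\to E$ with fixed point set $F(T)$ is *relatively nonexpansive* if

* $F(T)\ne\emptyset$;
* $\phi(u,Tx)\le\phi(u,x)$ for all $u\in F(T)$ and $x\in C$;
* $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

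For $A:C\to E^*$, let $VI(C,A)$ be the set of $u\in C$ with $\langle v-u,Au\rangle\ge0$ for all $v\in C$. We seek a point of $W:=F(T)\cap VI(C,A)$.

Nadezhkina and Takahashi [20] obtained strong convergence for this problem, with $T$ nonexpansive on a Hilbert space, by adding a hybrid projection to Korpelevich's extragradient step [13]. Liu and Kong [14] carried that scheme to Banach spaces. Ezea and Agbo [8] used a single shrinking set, as in Takahashi, Takeuchi and Kubota [26]:
$$\begin{cases}
x_1\in C_1=C,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\quad t_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_n),\\
z_n=J^{-1}(\alpha Jx_n+(1-\alpha)JTt_n),\\
C_{n+1}=\{v\in C_n:\phi(v,z_n)\le\phi(v,x_n)\},\quad x_{n+1}=\Pi_{C_{n+1}}x_1.
\end{cases}\tag{1.2}$$

**Theorem** (Ezea and Agbo [8, Theorem 3.1]). *Suppose that $E$ is uniformly smooth and 2-uniformly convex with constant $c_1$, $A$ is monotone and $k$-Lipschitz, $T:C\to C$ is relatively nonexpansive, and $W\neq\emptyset$. For $0<\lambda<c_1/k$ and $0\le\alpha<1$, the sequence $\{x_n\}$ in (1.2) converges strongly to a point of $W$.*

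Related convergence theorems cover pseudomonotone maps and Bregman distances [11], problems that merely have a Minty solution [25], and countable systems [27].

Rates are also known. In Hilbert space, the usual telescoping argument shows that (1.2) takes a step of length at most $\varepsilon$ within $O(\varepsilon^{-2})$ iterations; see [16] for complexity bounds for related strongly convergent methods. For one nonexpansive map or one monotone Lipschitz map, anchoring gives order $\varepsilon^{-1}$ [7, 31]. In finite dimensions, cutting plane methods depend only logarithmically on $1/\varepsilon$, but their bounds grow with the dimension [1, 21].

Many feasible sets in function spaces are infinite-dimensional and compact. A regularity estimate may also place a solution in such a set. This raises the following problem.

**(P)** Can a strongly convergent method exploit the size of a convex set known to contain a solution, and what is the best possible rate?

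Fix a closed convex set $K\subset C$ and $0<\lambda<1/k$. Our assumptions are as follows.

**(H1)** $A:C\to E^*$ is $k$-Lipschitz. The map $T:C\to E$ satisfies $Tx=x$ whenever $x_n\to x$ and $x_n-Tx_n\to0$.

**(H2)** Some $u\in K$ satisfies $\langle y-u,Ay\rangle\ge0$ and $\phi(u,Ty)\le\phi(u,y)$ for all $y\in C$.

The hypotheses of [8] imply these with $K=C$ and any $u\in W$. For $z\in C$, define an auxiliary point, a *cut* and a *residual* by
$$\begin{aligned}
y(z)&=\operatorname*{argmin}_{v\in C}\Big\{\lambda\langle v-z,Az\rangle+\tfrac12\|v-z\|^2\Big\},\\
H(z)&=\{v\in C:\ \langle v-y(z),Ay(z)\rangle\le0,\ \ \phi(v,Tz)\le\phi(v,z)\},\\
r(z)&=\operatorname{dist}(z,H(z)).
\end{aligned}\tag{1.3}$$
In Hilbert space, both $\|z-Tz\|$ and $\|z-P_C(z-\lambda Az)\|$ are at most a constant times $r(z)$ (Lemma 2.6).

Under (H1) and (H2), and when $E$ is $q$-uniformly convex, Theorem 3.1 gives a sequence that converges strongly to a point of $W$ and satisfies $r(x_j)\le2^{-j}$. For bounded $K$, the number of evaluations needed to reach $r\le\varepsilon$ is as follows.

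| Setting | Evaluations | Optimal among deterministic methods |
|---|---|---|
| Kolmogorov widths $O(m^{-s})$ | $O(\varepsilon^{-1/(s+1/q)})$ | if $q=2$ and the Bernstein widths have the same order |
| Hilbert space, entropy $O(\delta^{-\gamma})$, $0<\gamma<2$ | $O(\varepsilon^{-2\gamma/(\gamma+2)})$ | for every $K$ with entropy of exact order $\delta^{-\gamma}$ |
| Ball of $W^{\sigma,p}$ in $L_p((0,1)^d)$, $\sigma\in\mathbb N$, $1<p<\infty$ | $O(\varepsilon^{-1/(\sigma/d+1/\max\{p,2\})})$ | always |

**Remark 1.1.** We compare these results with earlier work.

(1) Theorem 3.1 covers every problem in the theorem of Ezea and Agbo and identifies the limit. It needs neither uniform smoothness nor $q=2$. The main gain is the rate. In the second row the exponent of $1/\varepsilon$ is less than $1$, whereas (1.2) needs at least order $\varepsilon^{-1}$ steps in the worst case on every nontrivial feasible set in Hilbert space (Remark 3.4).

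(2) Small feasible sets have recently been exploited by Loginov et al. [15], for convex minimization and monotone operators on $\ell_1$-type domains. Martínez-Rubio et al. [17] use the sequential fat-shattering dimension to obtain rates for convex minimization on $\ell_p$ balls that are sharp up to logarithms. See also [6] for online learning. To our knowledge, the two-sided estimates in the table are new.

(3) Our main tool, Lemma 2.8, is a dimension-free analogue of Grünbaum's inequality, on which the centre of gravity method rests [21]. Weighted centroids and intrinsic volumes have been used as algorithmic tools in [5, 22]. In Euclidean space with Lebesgue measure, our potential is the Wills functional, and our estimate of it follows ideas of Vitale [29] and Mourtada [19]. The passage from entropy to volumes of projections follows the approach of Milman and Pisier [18, 24].

(4) We do not count the cost of projections or of the finite-dimensional integrals in the method. The lower bounds use $A=0$ and maps $T:C\to E$ that may be discontinuous, as relative nonexpansiveness permits. Outside Hilbert space the rates concern $r(x)$, and we do not claim the same rates for $\|x-Tx\|$.

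## 2. Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for estimates up to positive constants. These may depend on the fixed data, including $K$, but not on the accuracy or on running indices.

**Definition 2.1.** The space $E$ is *$q$-uniformly convex*, $q\ge2$, if its modulus of convexity satisfies $\delta_E(t)\gtrsim t^q$. For a bounded set $K$:

* the *Kolmogorov width* $d_m(K)$ is the infimum of $\sup_{v\in K}\operatorname{dist}(v,X)$ over subspaces $X$ of dimension at most $m$;
* the *Bernstein width* $b_m(K)$ is the supremum of the radii of balls of $m$-dimensional subspaces that have a translate inside $K$;
* $\mathcal N(K,\delta)$ is the least number of closed balls of radius $\delta$ covering $K$, and $\log\mathcal N(K,\delta)$ is the *metric entropy*.

**Lemma 2.2** (Xu [30]). *If $E$ is $q$-uniformly convex, there is $c\in(0,1]$ such that, for every nonempty closed convex $S$,*
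$$\|v-a\|^q\ge\operatorname{dist}(a,S)^q+c\|v-P_Sa\|^q\qquad(a\in E,\ v\in S).\tag{2.1}$$

This follows by applying Xu's uniform convexity inequality for $\|\cdot\|^q$ on the segment from $P_Sa-a$ to $v-a$ and letting the weight of $v-a$ tend to zero.

**Lemma 2.3** (Kamimura and Takahashi [12]). *If $\{v_n\}$ is bounded and $\phi(v_n,w_n)\to0$, then $v_n-w_n\to0$.*

**Lemma 2.4** (Prékopa and Borell, see [2]; for (c), see [3]).

(a) *Marginals of log-concave functions are log-concave. A linear image of a log-concave probability measure has a log-concave density on the affine hull of its support.*

(b) *There is an absolute constant $C_0$ such that $\mathbb EY^2\le C_0(\mathbb E|Y|)^2$ for every real random variable $Y$ with a log-concave density.*

(c) *The density of such a variable is bounded by $e^{1-h(Y)}$, where $h$ denotes differential entropy.*

**Lemma 2.5** (Pisier [24, Chapter 7]). *For $0<\tau<2$ there is a constant $C_\tau$ with the following property. For every symmetric convex body $B\subset\mathbb R^n$ there is a centred ellipsoid $\mathcal E$ such that, for all $t\ge1$, at most $\exp(C_\tau nt^{-\tau})$ translates of $t\mathcal E$ suffice to cover $B$, and at most that many translates of $tB$ suffice to cover $\mathcal E$.*

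We also use Gaussian concentration, Dudley's bound, John's theorem and the Steiner and Kubota formulas. They are stated where they are needed and can be found in [2]. The remaining lemmas are proved here.

**Lemma 2.6.** *Assume (H1) and (H2). For $z\in C$, the set $H(z)$ is closed and convex, contains $u$, and*
$$\|z-y(z)\|\le\frac{1+\lambda k}{1-\lambda k}\,r(z).\tag{2.2}$$
*In Hilbert space, $y(z)=P_C(z-\lambda Az)$ and $\|z-Tz\|\le2r(z)$.*

*Proof.* Both inequalities defining $H(z)$ are affine in $v$, and $u$ satisfies them by (H2). Write $y=y(z)$. Its optimality condition is
$$\langle v-y,J(z-y)\rangle\le\lambda\langle v-y,Az\rangle\qquad(v\in C).\tag{2.3}$$
Take $v=P_{H(z)}z$, and put $\ell=\|z-y\|$ and $r=r(z)$. Since $\langle v-y,Ay\rangle\le0$,
$$\ell^2-r\ell\le\langle v-y,J(z-y)\rangle\le\lambda\langle v-y,Az-Ay\rangle\le\lambda k\ell(\ell+r).$$
This gives (2.2). In Hilbert space, completing the square gives the formula for $y$. Also $\|v-Tz\|\le\|v-z\|=r$, so $\|z-Tz\|\le2r$. ∎

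From now on $E$ is $q$-uniformly convex, with $q=2$ if $E$ is a Hilbert space.

**Definition 2.7.** An *anchor measure* $\mu$ is a compactly supported log-concave probability measure on a finite-dimensional subspace of $E$. Point masses are allowed. When $K$ is bounded, we also allow Lebesgue measure on a finite-dimensional subspace. For $\varepsilon>0$ and a nonempty closed convex set $S\subset K$, put
$$Z(S)=\int e^{-\operatorname{dist}(a,S)^q/\varepsilon^q}\,d\mu(a),\qquad
z(S)=\frac1{Z(S)}\int P_Sa\ e^{-\operatorname{dist}(a,S)^q/\varepsilon^q}\,d\mu(a).$$
The same formula defines $Z(S)$ for any nonempty bounded set $S$.

We have $0<Z(S)<\infty$. The map $P_S$ is continuous and is bounded on the support of $\mu$, so $z(S)$ exists and belongs to $S$. The functional $Z$ increases with $S$, and $Z(\{v\})$ is bounded away from zero when $v$ ranges over a bounded set.

**Lemma 2.8.** *There is $\theta\in(0,1)$, depending only on $c$ and $q$, with the following property. If $S'\subset S\subset K$ are nonempty closed convex sets and $\operatorname{dist}(z(S),S')\ge\varepsilon$, then*
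$$Z(S')\le(1-\theta)Z(S).$$

*Proof.* Rescale the norm so that $\varepsilon=1$. Constants in this proof depend only on $c$ and $q$. Write $z=z(S)$ and $g(a)=\operatorname{dist}(a,S)^q$. By separation, there is $f\in E^*$ of norm one with $f(v-z)\le-1$ for all $v\in S'$.

Give $a$ the probability law $e^{-g}\mu/Z(S)$, and set $X=f(P_Sa-z)$. This variable is bounded and $\mathbb EX=0$. For $v\in S'$ we have $\|v-P_Sa\|\ge X+1$. By (2.1), on the event $X>-1/2$,
$$\operatorname{dist}(a,S')^q\ge g(a)+c2^{-q}.$$
Consequently
$$\frac{Z(S')}{Z(S)}\le1-\big(1-e^{-c2^{-q}}\big)\,\mathbb P(X>-1/2).\tag{2.4}$$

Since $P_S$ is nonlinear, $X$ need not be log-concave. We compare it with a variable that is. Define
$$G(a,t)=\inf_{v\in S}\big\{\|v-a\|^q+|f(v-z)-t|^q\big\}.$$
This function is jointly convex, being a partial infimum of a jointly convex function. Taking $v=P_Sa$ gives $G(a,t)\le g(a)+|t-X|^q$. In the other direction, (2.1) bounds the expression in braces from below by
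$$g(a)+c|f(v-z)-X|^q+|f(v-z)-t|^q\ge g(a)+\beta|t-X|^q,\qquad\beta=c2^{1-q}.$$
By Lemma 2.4(a), the function $w(t)=Z(S)^{-1}\int e^{-G(a,t)}d\mu(a)$ is log-concave. The two bounds on $G$ give
$$\mathbb E\,e^{-|t-X|^q}\le w(t)\le\mathbb E\,e^{-\beta|t-X|^q}.$$
Integrating against $1$, $t^2$ and $|t|$ yields
$$\int w\asymp1,\qquad\int t^2w(t)\,dt\gtrsim\mathbb EX^2+1,\qquad\int|t|w(t)\,dt\lesssim\mathbb E|X|+1.$$
Apply Lemma 2.4(b) to the density $w/\int w$. We obtain
$$\mathbb EX^2+1\le C_1(\mathbb E|X|+1)^2,\qquad C_1=C_1(c,q).$$

Let $U=(X+1/2)_+$. Since $\mathbb EX=0$,
$$\mathbb EU\ge\max\{\tfrac12,\tfrac12\mathbb E|X|\}\ge\tfrac14(\mathbb E|X|+1),\qquad\mathbb EU^2\le\mathbb EX^2+\tfrac14.$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(X>-1/2)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac1{16C_1}.$$
Substitution in (2.4) proves the lemma. ∎

**Lemma 2.9.** *Let $K$ be a compact convex subset of an infinite-dimensional Hilbert space, with $\log\mathcal N(K,\delta)\lesssim\delta^{-\gamma}$. Let $0<\gamma<\tau<2$. There is $R_0$ such that, for $0<\delta<1$ and every power of two $m\ge R_0\delta^{-\gamma}$, some orthogonal projection $P$ of rank $m$ satisfies*
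$$\log\mathcal N((I-P)K,\delta)\lesssim m^{1-\tau/\gamma}\delta^{-\tau}.$$

*Proof.* The symmetric set $D=K-K$ satisfies an entropy bound of the same order and contains a translate of $K$. Write $m=2^l$. Choose $L>l$ and a subspace $X_L$ of dimension $2^L$ that is within $\delta/2$ of every point of $D$. We construct subspaces $X_L\supset\dots\supset X_l$ with $\dim X_i=2^i$.

Suppose that $X_i$ is given, with $i>l$, and put $n=2^i$. Let $B$ be the sum of $P_{X_i}D$ and the ball of radius $n^{-1/\gamma}$ in $X_i$. Let $\mathcal E$ be the ellipsoid that Lemma 2.5 assigns to $B$. The body $B$ is covered by $e^{O(n)}$ balls of radius $2n^{-1/\gamma}$, and hence so is $\mathcal E$.

Let $X_{i-1}$ be spanned by the $n/2$ longest axes of $\mathcal E$, and let $\sigma$ be the shortest of the corresponding semi-axes. Projecting onto $X_{i-1}$ and comparing volumes gives
$$\sigma^{n/2}\le e^{O(n)}(2n^{-1/\gamma})^{n/2}.$$
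Thus all the remaining semi-axes are at most $C_2n^{-1/\gamma}$, for a constant $C_2$. Let $Q_i$ be the orthogonal projection onto $X_i\ominus X_{i-1}$. Projecting the coverings of $B$ by dilates of $\mathcal E$ gives
$$\log\mathcal N(Q_iD,t)\lesssim2^{i(1-\tau/\gamma)}t^{-\tau}\qquad(t\ge C_22^{-i/\gamma}).\tag{2.5}$$

Fix $0<\beta<1/\gamma-1/\tau$. Put $t_i=c_\beta\delta2^{-\beta(i-l)}$, where $c_\beta$ is chosen so that $\sum_{i>l}t_i=\delta/2$. If $R_0$ is large, then $t_i\ge C_22^{-i/\gamma}$ for all $i>l$.

Take $P=P_{X_l}$. Since $I-P=(I-P_{X_L})+\sum_{l<i\le L}Q_i$, estimate (2.5) yields
$$\log\mathcal N((I-P)D,\delta)\lesssim m^{1-\tau/\gamma}\delta^{-\tau}\sum_{i>l}2^{(i-l)(1-\tau/\gamma+\beta\tau)}.$$
The series converges by the choice of $\beta$. ∎

## 3. Main Results

Fix $x_0\in E$ and anchor measures $\mu_1,\mu_2,\dots$, and put $K_0=K$ and $\varepsilon_j=2^{-j}$. *Stage* $j\ge1$ uses Definition 2.7 with $\mu=\mu_j$ and $\varepsilon=\varepsilon_j$, and runs the recursion
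$$\begin{cases}
C_0=K_{j-1},\quad\rho_0=\infty,\\
S_n=\{v\in C_n:\|v-x_0\|\le\rho_n-\varepsilon_j\}\quad(\text{stop if }S_n=\emptyset),\\
z_n=z(S_n),\\
C_{n+1}=C_n\cap H(z_n),\\
\rho_{n+1}=\|z_n-x_0\|\ \text{ if }r(z_n)\le\varepsilon_j,\qquad\rho_{n+1}=\rho_n\ \text{ otherwise}.
\end{cases}\tag{3.1}$$
Call $z_n$ *accepted* if $r(z_n)\le\varepsilon_j$. When the stage stops, let $K_j$ be the current set $C_n$ and let $x_j$ be the last accepted point.

Each step evaluates $A$ twice and $T$ once. If $\mu_j$ is the point mass at $x_0$, then $z(S)=P_Sx_0$, and (3.1) is an ordinary shrinking projection method.

For bounded $K$, define
$$\Lambda(K,\mu,\varepsilon)=\log\frac{Z(K)}{\inf_{v\in K}Z(\{v\})}.$$

**Theorem 3.1.** *Let $E$ be smooth and $q$-uniformly convex, assume (H1) and (H2), and let $0<\lambda<1/k$. For any choice of anchor measures, the following hold.*

(a) *Every stage of (3.1) stops and produces $x_j\in K$ with $r(x_j)\le\varepsilon_j$.*

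(b) *The sequence $\{x_j\}$ converges strongly to a point $x^*\in W\cap K$. If $A$ is monotone and $T$ is relatively nonexpansive, then $x^*$ is the point of $W\cap K$ nearest to $x_0$.*

(c) *If $K$ is bounded, stage $j$ has at most $1+\theta^{-1}\Lambda(K,\mu_j,\varepsilon_j)$ steps, with $\theta$ as in Lemma 2.8.*

*Proof.* We proceed in five steps.

**Step 1:** *Each step contracts $Z$.*

Fix a stage $j$. Since $z_n\in S_n$, we have $\rho_{n+1}\le\rho_n$, and hence $S_{n+1}\subset S_n$.

If $z_n$ is not accepted, then $S_{n+1}\subset H(z_n)$ and $r(z_n)>\varepsilon_j$. If it is accepted, every $v\in S_{n+1}$ satisfies $\|v-x_0\|\le\|z_n-x_0\|-\varepsilon_j$. In both cases, every point of $S_{n+1}$ is at distance at least $\varepsilon_j$ from $z_n$. Lemma 2.8 gives
$$Z(S_n)\le(1-\theta)^nZ(K)\qquad\text{whenever }S_n\ne\emptyset.\tag{3.2}$$

**Step 2:** *Assertions (a) and (c) hold.*

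By Lemma 2.6, $u$ belongs to every set $C_n$ of every stage. Until a point is accepted we have $S_n=C_n$, so the stage does not stop and $Z(S_n)\ge Z(\{u\})>0$. By (3.2), some point is accepted after finitely many steps.

After that, all the sets $S_n$ lie in one bounded set, on which $Z(\{v\})$ has a positive lower bound. Thus (3.2) forces the stage to stop. This proves (a).

If $K$ is bounded and the stage has $n$ steps, then $S_{n-1}\neq\emptyset$. Therefore
$$\inf_{v\in K}Z(\{v\})\le e^{-\theta(n-1)}Z(K),$$
which gives (c).

**Step 3:** *The sequence $\{x_j\}$ converges strongly.*

The closed convex set $K_\infty=\bigcap_jK_j$ contains $u$. Put $x^*=P_{K_\infty}x_0$. Since $x^*\in K_j$, the stopping rule gives
$$\|x_j-x_0\|<\|x^*-x_0\|+\varepsilon_j.\tag{3.3}$$
Moreover, $x_j\in K_{j-1}$, and these sets are decreasing and weakly closed. Every weak cluster point of $\{x_j\}$ therefore belongs to $K_\infty$, and by (3.3) it equals $x^*$.

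Hence $x_j\rightharpoonup x^*$ and $\|x_j-x_0\|\to\|x^*-x_0\|$. Uniform convexity gives $x_j\to x^*$.

**Step 4:** *$x^*\in F(T)$.*

Choose $v_j\in H(x_j)$ with $\|v_j-x_j\|\le\varepsilon_j$. Then
$$\phi(v_j,Tx_j)\le\phi(v_j,x_j)=\|v_j\|^2-\|x_j\|^2-2\langle v_j-x_j,Jx_j\rangle\to0.$$
Lemma 2.3 gives $v_j-Tx_j\to0$, so $x_j-Tx_j\to0$. By (H1), $Tx^*=x^*$.

**Step 5:** *$x^*\in VI(C,A)$, and the limit is as stated.*

By (2.2), $y(x_j)\to x^*$. Put $z=x_j$ in (2.3) and pass to the limit. This gives $\langle v-x^*,Ax^*\rangle\ge0$ for every $v\in C$.

If $A$ is monotone and $T$ is relatively nonexpansive, every point of $W\cap K$ can serve as $u$ in (H2). Then $x^*\in W\cap K\subset K_\infty$, so $x^*$ is the point of $W\cap K$ nearest to $x_0$. ∎

We now choose the anchor measures. Let $n_j$ be the total number of evaluations in stages $1,\dots,j$.

**Theorem 3.2.** *In Theorem 3.1, let $K$ be bounded. In each case below, there are anchor measures, independent of $A$ and $T$, for which the stated bound holds.*

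(a) *If $d_m(K)\lesssim m^{-s}$ with $s>0$, then $n_j\lesssim\varepsilon_j^{-1/(s+1/q)}$.*

(b) *If $E$ is a Hilbert space and $\log\mathcal N(K,\delta)\lesssim\delta^{-\gamma}$ with $0<\gamma<2$, then $n_j\lesssim\varepsilon_j^{-2\gamma/(\gamma+2)}$.*

*Proof.* By Theorem 3.1(c) and summation of a geometric series, it suffices to find, for each $0<\varepsilon<1$, a measure $\mu$ for which $\Lambda=\Lambda(K,\mu,\varepsilon)$ satisfies the corresponding bound.

(a) Choose $M\ge\sup_{v\in K}\|v\|$, $M>0$, and subspaces $X_i$, $i\ge0$, such that
$$\dim X_i\le2^i,\qquad\operatorname{dist}(v,X_i)\le M2^{-is}\quad(v\in K).$$
Put $X_{-1}=\{0\}$. Let $B_i$ be the ball of radius $R_i=2^{s+1}M2^{-is}$ in $X_i+X_{i-1}$, a space of dimension at most $2^{i+1}$.

Fix $l\ge0$. Let $\mu$ be the law of $a=a_0+\dots+a_l$, where the $a_i$ are independent and uniform on $B_i$. It is an anchor measure by Lemma 2.4(a).

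For $v\in K$, put $h_i=P_{X_i}v-P_{X_{i-1}}v\in B_i$ and $\eta_i=2^{-(s+1)(l-i)}$. The set $(1-\eta_i)h_i+\eta_iB_i$ lies in $B_i$, and its points are within $2\eta_iR_i=2^{1-(l-i)}R_l$ of $h_i$. The probability that every $a_i$ belongs to the corresponding set is at least
$$\prod_{i=0}^l\eta_i^{2^{i+1}}\ge\exp\big(-4(s+1)2^l\big).$$
On this event, $\|a-v\|\le4R_l+\operatorname{dist}(v,X_l)\le5R_l$. Since $Z(K)\le1$, we get
$$\Lambda\le4(s+1)2^l+(5R_l/\varepsilon)^q.$$
Choose $l$ with $2^l\asymp\varepsilon^{-1/(s+1/q)}$. Both terms then have this order.

(b) The set $K$ is compact. Choose a finite-dimensional subspace $X$ that is within $\varepsilon$ of every point of $K$, and let $\mu$ be Lebesgue measure on $X$. Put $Z_0=Z(\{0\})$. By orthogonality,
$$Z(\{v\})\ge e^{-1}Z_0\quad(v\in K),\qquad Z(K)\le Z(P_XK).$$

Split $P_XK$ into at most $\mathcal N(K,\delta)$ sets of diameter at most $2\delta$. The functional $Z$ is subadditive under unions and invariant under translations in $X$. It therefore suffices to estimate $Z(Q)$ for one piece $Q$, translated so that $0\in Q$.

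Let $\xi$ be a standard Gaussian vector in $X$, and put $V=\sup_{v\in Q}\langle\xi,v\rangle$. This is a $2\delta$-Lipschitz function of $\xi$, so Gaussian concentration gives $\mathbb Ee^{tV}\le\exp(t\,\mathbb EV+2t^2\delta^2)$. Substituting $a=\varepsilon\xi/\sqrt2$, we find
$$\frac{Z(Q)}{Z_0}=\mathbb E\exp\sup_{v\in Q}\Big(\frac{\sqrt2\langle\xi,v\rangle}{\varepsilon}-\frac{\|v\|^2}{\varepsilon^2}\Big)\le\exp\Big(\frac{\sqrt2\,\mathbb EV}{\varepsilon}+\frac{4\delta^2}{\varepsilon^2}\Big).$$
Since $\gamma<2$, Dudley's bound gives
$$\mathbb EV\lesssim\int_0^{2\delta}\sqrt{\log\mathcal N(K,t)}\,dt\lesssim\delta^{1-\gamma/2}.$$
Hence
$$\Lambda\lesssim1+\delta^{-\gamma}+\frac{\delta^{1-\gamma/2}}\varepsilon+\frac{\delta^2}{\varepsilon^2}.$$
The choice $\delta=\varepsilon^{2/(\gamma+2)}$ gives $\Lambda\lesssim\varepsilon^{-2\gamma/(\gamma+2)}$. ∎

We turn to lower bounds. A *deterministic method* knows $E$, $C$, $K$ and $\varepsilon$. It chooses its evaluation points and its output in $C$ as arbitrary functions of the earlier answers.

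Take $A=0$. Let $N(K,\varepsilon)$ be the least number of evaluations with which some deterministic method returns a point with $r\le\varepsilon$ for every relatively nonexpansive $T:C\to E$ having a fixed point in $K$. All these problems satisfy (H1) and (H2).

**Theorem 3.3.** *Let $K\subset C$ be nonempty, bounded, closed and convex. For $f_1,\dots,f_m$ in the unit ball of $E^*$ and $\Phi=(f_1,\dots,f_m):E\to\mathbb R^m$,*
$$\operatorname{vol}_m\Phi(K)\le4^{N(K,\varepsilon)}(22\varepsilon)^m.\tag{3.4}$$
*Moreover, the following hold as $\varepsilon\to0$.*

(a) *If $b_m(K)\gtrsim m^{-s}$ with $s>0$, then $N(K,\varepsilon)\gtrsim\varepsilon^{-1/(s+1/2)}$.*

(b) *If $E$ is a Hilbert space and $\log\mathcal N(K,\delta)\asymp\delta^{-\gamma}$ as $\delta\to0$, with $0<\gamma<2$, then $N(K,\varepsilon)\asymp\varepsilon^{-2\gamma/(\gamma+2)}$.*

*In Hilbert space the same conclusions hold for self-maps $T:C\to C$ and the target $\|x-Tx\|\le\varepsilon$.*

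*Proof.* Write $N=N(K,\varepsilon)$, which is finite by Theorem 3.1.

**Step 1:** *Inequality (3.4).*

Suppose that it fails. Take a method that uses at most $N$ evaluations, and regard its output as one more query. We answer the queries while maintaining a convex body $L\subset\Phi(K)$, initially $\Phi(K)$ itself. Repeated queries receive their earlier answers. Each new query will leave at least a quarter of the volume of $L$. Thus $\operatorname{vol}_mL>(22\varepsilon)^m$ before every query.

Let $x$ be a new query, and let $Y$ be uniform on $L$. Subadditivity of entropy gives
$$\log\operatorname{vol}_mL=h(Y)\le\sum_ih(Y_i).$$
Hence $h(Y_i)\ge\log(22\varepsilon)$ for some $i$. By Lemma 2.4, the density of $Y_i$ is at most $e/(22\varepsilon)<1/(8\varepsilon)$. The slab $|Y_i-f_i(x)|<2\varepsilon$ therefore has probability at most $1/2$.

Replace $L$ by the larger of its two parts outside this slab. For the appropriate sign $f=\pm f_i$, we then have
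$$\Phi(v)\in L\quad\Longrightarrow\quad f(v-x)\le-2\varepsilon.\tag{3.5}$$

For $t>0$, put $w_t=J^{-1}(Jx-tf)$. Then
$$\frac{\phi(x,w_t)}t=\frac{\|Jx-tf\|^2-\|Jx\|^2}t+2f(x).$$
This is continuous in $t$. It tends to $0$ as $t\downarrow0$ because $E^*$ is smooth, and to $\infty$ as $t\to\infty$ because $f\ne0$. Choose $t$ for which it equals $4\varepsilon$, and answer $Tx=w_t$. By (1.1),
$$\phi(v,Tx)-\phi(v,x)=2t\big(2\varepsilon+f(v-x)\big).\tag{3.6}$$
In particular, $Tx\ne x$ and $r(x)\ge2\varepsilon$.

After the last query, choose $u\in K$ with $\Phi(u)\in L$. Define $Tv=u$ at every point $v\in C$ that was not queried. By (3.5), $u$ was not queried, so $F(T)=\{u\}$. By (3.5) and (3.6), $\phi(u,Tv)\le\phi(u,v)$ for all $v\in C$. If $v_n-Tv_n\to0$, then $v_n$ eventually avoids the finitely many queries, and so $v_n\to u$.

Thus $T$ is relatively nonexpansive, and the method fails on it. This contradiction proves (3.4).

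In Hilbert space one may instead answer with the projection of $x$ onto $\{v\in C:f(v-x)\le-2\varepsilon\}$. This set contains $u$, so the resulting map is a relatively nonexpansive self-map, and $\|x-Tx\|\ge2\varepsilon$ at every query. Hence (3.4) also holds for the variant in the last sentence of the theorem. The lower bounds below use only (3.4).

**Step 2:** *Assertion (a).*

Suppose that $K$ contains a translate of the ball of radius $b$ in an $m$-dimensional subspace $X$. Identify $X$ with $\mathbb R^m$ so that the Euclidean unit ball is the ellipsoid of largest volume in the unit ball of $X$.

John's theorem gives Euclidean unit vectors $e_i$ and weights $w_i>0$ with
$$\sum_iw_i\,e_i\otimes e_i=I,\qquad\sum_iw_i=m,$$
such that each functional $\langle\cdot,e_i\rangle$ has norm one on $X$. By the Cauchy–Binet formula,
$$1=\sum_{|\mathcal I|=m}\Big(\prod_{i\in\mathcal I}w_i\Big)\det(e_i:i\in\mathcal I)^2\le\frac{m^m}{m!}\max_{|\mathcal I|=m}\det(e_i:i\in\mathcal I)^2.$$
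Some $m$ of these vectors therefore have determinant at least $e^{-m/2}$ in absolute value. Extend the corresponding functionals to $E$ by the Hahn–Banach theorem, and use them in (3.4).

The Euclidean unit ball contains a cube of side $2/\sqrt m$, so its volume $\kappa_m$ is at least $(2/\sqrt m)^m$. Hence
$$\operatorname{vol}_m\Phi(K)\ge b^me^{-m/2}\kappa_m\ge(b/\sqrt m)^m.$$
By (3.4), $N\ge m$ whenever $b\ge88\varepsilon\sqrt m$. Since we may take $b\gtrsim m^{-s}$, this holds for an integer $m\asymp\varepsilon^{-1/(s+1/2)}$.

**Step 3:** *Assertion (b).*

The upper bound follows from Theorem 3.2(b), together with Lemma 2.6 for the target $\|x-Tx\|\le\varepsilon$.

The lower entropy estimate forces $E$ to be infinite-dimensional. Fix $\tau\in(\gamma,2)$ and a large constant $R$. For small $\delta$, choose a power of two $m\in[R\delta^{-\gamma},2R\delta^{-\gamma}]$. Lemma 2.9 gives a projection $P$ of rank $m$ with
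$$\log\mathcal N((I-P)K,\delta)\le C_3R^{1-\tau/\gamma}\delta^{-\gamma},$$
where $C_3$ does not depend on $R$. Also,
$$\mathcal N(K,2\delta)\le\mathcal N(PK,\delta)\,\mathcal N((I-P)K,\delta).$$
For $R$ sufficiently large, there is therefore a constant $c_2>0$ such that
$$\log\mathcal N(PK,\delta)\ge c_2\delta^{-\gamma}\qquad\text{for all small }\delta.\tag{3.7}$$

Let $B$ be the unit ball of the range of $P$. Let $V_i$ be the mean volume of the $i$-dimensional orthogonal projections of $PK$ within that range, with $V_0=\kappa_0=1$. A maximal separated set and the Steiner and Kubota formulas give
$$\mathcal N(PK,\delta)\le\frac{\operatorname{vol}_m(PK+\frac\delta2B)}{\operatorname{vol}_m(\frac\delta2B)}=\sum_{i=0}^m\binom mi\frac{V_i}{\kappa_i(\delta/2)^i}.$$
Applying (3.4) to orthonormal functionals gives $V_i\le4^N(22\varepsilon)^i$. Since $\kappa_i\ge(2/\sqrt m)^i$, the sum is at most $4^N(1+22\varepsilon\sqrt m/\delta)^m$. Together with (3.7), this yields
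$$N\log4\ge\delta^{-\gamma}\Big(c_2-22(2R)^{3/2}\varepsilon\,\delta^{-1-\gamma/2}\Big).$$
Choose $\delta$ so that the subtracted term equals $c_2/2$. Then $\delta\asymp\varepsilon^{2/(\gamma+2)}$ and $N\gtrsim\varepsilon^{-2\gamma/(\gamma+2)}$. ∎

**Remark 3.4.** Recursion (1.2) does not attain the rate in Theorem 3.2(b). In a Hilbert space, take $u\in C$ different from $x_1$, let $A=0$, and set
$$Tx=x+\min\{1,2\varepsilon/\|u-x\|\}(u-x),\qquad Tu=u.$$
This is the proximal map of $2\varepsilon\|\cdot-u\|$, and it is a nonexpansive self-map of $C$.

By induction, the iterates of (1.2) stay on the segment $[x_1,u]$ and satisfy $x_{n+1}=(x_n+z_n)/2$. Each step has length at most $\varepsilon$. Thus $\|x_n-Tx_n\|\le\varepsilon$ requires $n\ge\|u-x_1\|/\varepsilon$.

## 4. Convergence theorems for countable families

The method handles a countable family without evaluating an infinite series of maps.

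**Theorem 4.1.** *Let $E$ be smooth and $q$-uniformly convex, and let $0<\lambda<1/k$. Suppose that $A$ and each $T_i:C\to E$, $i\ge1$, satisfy (H1) and (H2), with the same point $u$. In stage $j$ of (3.1), replace $H(z)$ by*
$$H_j(z)=\{v\in C:\langle v-y(z),Ay(z)\rangle\le0,\ \ \phi(v,T_iz)\le\phi(v,z)\text{ for }i\le j\},$$
*and replace $r(z)$ by $\operatorname{dist}(z,H_j(z))$. Then $\{x_j\}$ converges strongly to a point of $K\cap VI(C,A)\cap\bigcap_iF(T_i)$. Under their respective hypotheses on $K$, the bounds of Theorems 3.1(c) and 3.2 hold for the number of steps. A step of stage $j$ uses $j+2$ evaluations.*

*Proof.* Steps 1–3 in the proof of Theorem 3.1 use only that the cuts are closed convex sets containing $u$. The estimates of $\Lambda$ do not involve the maps.

Fix $i$. For $j\ge i$, the set $H_j(z)$ is contained in the cut (1.3) for the pair $(A,T_i)$. Steps 4 and 5 therefore place the limit in $F(T_i)\cap VI(C,A)$. ∎

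**Corollary 4.2.** *Let $E=L_p((0,1)^d)$, $1<p<\infty$. Let $K\subset C$ be a closed ball of positive radius about zero in $W^{\sigma,p}((0,1)^d)$, where $\sigma\ge1$ is an integer. Put*
$$\omega=\frac\sigma d+\frac1{\max\{p,2\}}.$$
*Under the hypotheses of Theorem 3.1 or Theorem 4.1, suitable anchor measures produce $x_j$ in $O(\varepsilon_j^{-1/\omega})$ steps. Moreover, $N(K,\varepsilon)\asymp\varepsilon^{-1/\omega}$ as $\varepsilon\to0$.*

*Proof.* The space $L_p$ is smooth and $\max\{p,2\}$-uniformly convex. Piecewise polynomial approximation gives $d_m(K)\lesssim m^{-\sigma/d}$; see [23]. The upper bounds follow from Theorem 3.2(a).

For the lower bound, split the cube into $m=\ell^d$ equal cubes. Place in each a scaled translate $\psi_i$ of one smooth bump, with $\|\psi_i\|_p=1$. The supports are disjoint, so
$$\Big\|\sum_it_i\psi_i\Big\|_p=\|t\|_{\ell_p},\qquad\Big\|\sum_it_i\psi_i\Big\|_{W^{\sigma,p}}\lesssim m^{\sigma/d}\|t\|_{\ell_p}.$$
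It follows that $b_m(K)\gtrsim m^{-\sigma/d}$, first for these $m$ and then for all $m$ by monotonicity. Theorem 3.3(a) settles the case $p\le2$.

For $p>2$, take $f_i=J\psi_i$ in (3.4). Then $\Phi(K)$ contains a cube of side $\gtrsim m^{-\sigma/d-1/p}=m^{-\omega}$. We obtain $N(K,\varepsilon)\ge m$ when this side is at least $88\varepsilon$, which holds for some $m=\ell^d\asymp\varepsilon^{-1/\omega}$. ∎

## 5. Applications

### 5.1. Approximating a regular zero of a monotone map

**Theorem 5.1.** *Let $E$, $K$ and $\omega$ be as in Corollary 4.2. Let $A:E\to E^*$ be monotone and Lipschitz, with a zero in $K$. Use (3.1) with $C=E$, $T=I$ and the anchor measures of Theorem 3.2(a). Then $\{x_j\}$ converges strongly to the zero of $A$ in $K$ nearest to $x_0$, and $\|Ax_j\|\lesssim n_j^{-\omega}$.*

*Proof.* Here $W=A^{-1}0$, and (2.3) gives $J(z-y(z))=\lambda Az$. By (2.2), $\|Ax_j\|\lesssim\varepsilon_j$. The conclusions follow from Theorem 3.1 and Corollary 4.2. ∎

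We do not claim that this rate is optimal in the special case $T=I$.

### 5.2. Approximating a common solution under shape constraints

**Theorem 5.2.** *Let $K=C$ be one of the sets below, and assume (H1) and (H2). With the anchor measures of Theorem 3.2(b), the sequence $\{x_j\}$ converges strongly to a point of $W$, and*
$$\|x_j-Tx_j\|+\|x_j-P_C(x_j-\lambda Ax_j)\|\lesssim n_j^{-\omega},$$
*where*

(a) *$\omega=3/2$ if $C\subset L_2(0,1)$ consists of the nondecreasing functions with values in $[0,1]$;*

(b) *$\omega=1/2+2/d$ if $C\subset L_2((0,1)^d)$, $d\le3$, consists of the convex functions with values in $[-1,1]$.*

*Both orders are optimal among deterministic methods, even for relatively nonexpansive self-maps of $C$.*

*Proof.* Both sets are closed and convex. The first has entropy $\asymp\delta^{-1}$; see [4] and [28, Section 2.7]. The second has entropy $\asymp\delta^{-d/2}$ by Guntuboyina and Sen [10]; see also [9]. Apply Lemma 2.6 and Theorems 3.1, 3.2(b) and 3.3(b). ∎

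### 5.3. Approximating the minimum of a nonsmooth convex functional

**Theorem 5.3.** *Let $E$ be $q$-uniformly convex, let $K$ be nonempty, bounded, closed and convex, and let $f:E\to\mathbb R$ be convex and $1$-Lipschitz. For every anchor measure $\mu$, a point $z\in K$ with $f(z)\le\min_Kf+\varepsilon$ can be found with at most $1+\theta^{-1}\Lambda(K,\mu,\varepsilon)$ evaluations of $f$ and a subgradient. In particular, the two bounds of Theorem 3.2 hold for this problem under the same conditions on $E$ and $K$.*

*Proof.* Put $S_0=K$. While $S_n\neq\emptyset$, choose
$$z_n=z(S_n),\qquad g_n\in\partial f(z_n),\qquad S_{n+1}=\{v\in S_n:\langle v-z_n,g_n\rangle\le-\varepsilon\}.$$
Since $\|g_n\|\le1$, every point of $S_{n+1}$ is at distance at least $\varepsilon$ from $z_n$. Lemma 2.8 bounds the number of steps as in Theorem 3.1(c).

A minimizer $v$ of $f$ on $K$ is removed at some step $n$. At that step,
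$$f(v)\ge f(z_n)+\langle v-z_n,g_n\rangle>f(z_n)-\varepsilon.$$
Return the evaluated point with the smallest value of $f$. ∎
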